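# Optimal Generalization Bounds for Unions of Intersections of Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers formed by a union of $C$ intersections of $K$ half-spaces. Raviv, Hazan and Osadchy (2018) bounded the Rademacher complexity of the hinge loss of one intersection by $K/\sqrt m$ for $m$ samples, and treated unions when the assignment of samples to components is fixed. We allow the assignment to be learned, which makes the loss non-convex, and prove the bound $O(\sqrt{CK\log(CK)/m})$. It has no dependence on the dimension and no logarithm of the sample size, and it is optimal for all $CK\ge2$ and $m\ge CK\log_2^2(CK)$. More generally, a depth-$d$ formula of minima and maxima over $N$ hyperplanes of total norm $B$ has complexity $O(B\sqrt{d\log(2d)\log N/m})$, and the factor $\sqrt d$ is necessary. We also give a relative-error bound for the minimax risk of the negative class, so both parts of the mixed risk bound are improved.

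**Keywords:** Rademacher Complexity, Ensemble of Hyperplanes, Min-Max Formulas, Minimax, Chaining

## 1. Introduction

A classifier for a rare class has to separate a small region from a large background. Raviv et al. (2018) describe this region by an intersection of $K$ half-spaces or, in their Latent Hinge-Minimax (LHM) model, by a union of $C$ such intersections. They apply a hinge loss to the positive samples and a worst-case probability to the background. For one intersection, their Theorems 7 and 8 bound the deviation of the hinge risk by $O(K/\sqrt m)$. Their Theorem 10 covers unions under a fixed assignment of samples to components. Training, however, learns the assignment together with the hyperplanes. Under the best assignment, the loss is a minimum of maxima over $N=CK$ hyperplanes.

Later work reduced the linear dependence on the number of hyperplanes, at the price of logarithms of $m$. Kontorovich (2018) proposed such a bound for maxima, and Attias and Kontorovich (2024) corrected the argument. They also bounded the fat-shattering dimension of max-min classes, improving on Fefferman et al. (2016). Their entropy integral turns this into a complexity of $O(\sqrt{N\log N\log^3m/m})$. The contraction inequality of Foster and Rakhlin (2019) gives $O(\sqrt{N/m}\,\log^{3/2+\eta}m)$ for each $\eta>0$. For a single maximum, Zhivotovskiy (2022), following Appert and Catoni (2021), obtained $O(\log(m/K)\sqrt{K\log K/m})$.

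We determine the rate for the non-convex model. For hyperplanes and samples in the unit ball and $m\ge N\log_2^2N$, the worst-case Rademacher complexity and expected uniform deviation are both
$$\Theta\Big(\sqrt{N\log N/m}\Big).$$
The upper bound holds for every $m$. Thus a union of intersections with learned assignment has the same complexity as one intersection with the same number of hyperplanes.

Our main result, Theorem 7, gives this upper bound for any fixed number $d$ of layers of unions and intersections. The dependence on $d$ is at most $\sqrt{d\log(2d)}$, and we construct formulas for which it is exactly of order $\sqrt d$.

For the negative class, let $\alpha$ be the smallest eigenvalue of the covariance. Theorem 6 of Raviv et al. (2018) has an additive error proportional to $\alpha^{-2}$. We obtain a relative error proportional to $\alpha^{-1/2}$, up to a logarithm.

The proof of the main result has three steps. First, we encode each hyperplane at successively finer scales. This uses a decomposition of measures in the spirit of Austin (2018), Eldan (2020) and El Alaoui and Montanari (2022). Second, we predict the value of the formula from the codes. Third, we chain mutual information, an idea due to Asadi et al. (2018). The main new ingredient is the second step. We show that reading a few random subformulas ahead of the current scale makes the prediction error summable over all scales, with no loss in the fan-in and no use of convexity.

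Section 2 defines the model. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2. Latent Hinge-Minimax Classifier

All samples lie in the unit ball of $\mathbb R^n$, and biases are absorbed into the hyperplanes. Logarithms are natural unless a base is shown. The letter $c$ denotes a positive universal constant that may change from line to line.

**Definition 1** *Let $W=(W^1,\dots,W^C)$, where $W^t$ has columns $w^t_1,\dots,w^t_K$, and let $N=CK\ge2$. The LHM classifier labels $x$ as positive if $(W^t)^\top x\ge\vec0$ for some $t$.*

### 2.1. Latent Mixed Risk

Let $D_{pos}$ and $D_{neg}$ be the distributions of the two classes. We observe $m$ independent positive samples $S=(x_1,\dots,x_m)$ and $m_1$ independent negative samples.

**Definition 2** *The latent hinge loss is*
$$\ell(W,x)=\min_{t\le C}\ \max_{j\le K}\ \max\{0,1-\langle w^t_j,x\rangle\}.$$
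*Its mean under $D_{pos}$ is $L^H_D(W)$, and its average over $S$ is $L^H_S(W)$.*

**Definition 3** *Let $\Omega(\mu,\Sigma)$ be the set of distributions with mean $\mu$ and covariance $\Sigma$. The background risk is*
$$L^B_{\mu,\Sigma}(W)=\sum_{t=1}^C\ \sup_{Z\in\Omega(\mu,\Sigma)}\Pr_{z\sim Z}\big((W^t)^\top z\ge\vec0\big).$$

We write $\mu,\Sigma$ for the mean and covariance of $D_{neg}$, and $\hat\mu,\hat\Sigma$ for those of the empirical distribution of the negative samples. The mixed risk $L^H_D+L^B_{\mu,\Sigma}$ bounds the sum of the false negative and false positive rates.

### 2.2. Min-Max Formulas

**Definition 4** *A formula $\Phi$ is a rooted tree with leaves $1,\dots,N$ whose internal nodes, called gates, are labeled $\min$ or $\max$. It computes a function $\Phi:\mathbb R^N\to\mathbb R$ with a separate variable at each leaf. Its depth $d$ is the largest number of gates on a path from the root to a leaf. With $\deg(u)$ the number of children of $u$, set*
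$$\Lambda=\max_{\text{paths}}\ \sum_{\text{gates }u\text{ on the path}}\big(1+\log\min\{\deg(u),d\}\big).$$

We have $d\le\Lambda\le d(1+\log d)$. Every formula is positively homogeneous and 1-Lipschitz in the supremum norm. The latent hinge loss is a formula of depth two applied to $N$ hinge losses.

The Rademacher complexity of a class $\mathcal F$ on $S$ is
$$R(\mathcal F\circ S)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(x_i),$$
where $\sigma$ is uniform on $\{-1,1\}^m$.

## 3. Generalization Bound for LHM Model with Learned Assignment

The two classes are handled separately. Section 3.1 treats the background, and Sections 3.2–3.4 treat the hinge risk.

### 3.1. Uniform Generalization Bound for the Background Risk

Marshall and Olkin (1960) showed that for $\Sigma\succ0$ and a closed convex set $Q$, the supremum of $\Pr(z\in Q)$ over $\Omega(\mu,\Sigma)$ is $1/(1+\eta^2)$, where $\eta^2=\inf_{z\in Q}(z-\mu)^\top\Sigma^{-1}(z-\mu)$. We use the classical dual form of this bound, in terms of quadratic majorants.

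**Lemma 1** *Let $z$ have mean $\mu$ and covariance $\Sigma\succ0$, and let $T_t$ be the convex cone generated by the columns of $W^t$. Then*
$$L^B_{\mu,\Sigma}(W)=\sum_{t=1}^C\min_{w\in T_t}\mathbb E(1+\langle w,z\rangle)^2 .$$

**Proof** Consider one component, with cone $T$. A linear change of variables makes $\Sigma=I$. The positive region is a closed convex cone with polar $-T$, so its distance from $\mu$ is $\eta=\max\{-\langle w,\mu\rangle:w\in T,\|w\|\le1\}$. For $w\in T$ of norm $s$,
$$\mathbb E(1+\langle w,z\rangle)^2=(1+\langle w,\mu\rangle)^2+s^2\ge(1-s\eta)_+^2+s^2\ge\frac1{1+\eta^2}.$$
Equality holds at $\eta/(1+\eta^2)$ times a maximizer in the expression for $\eta$. ■

**Theorem 2** *Let $\alpha=\lambda_{min}(\Sigma)>0$, and suppose that*
$$\epsilon=\sqrt{\frac{10\log((n+1)/\delta)}{\alpha m_1}}<1 .$$
*With probability at least $1-\delta$, simultaneously for all $C$, $K$ and $W$,*
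$$(1-\epsilon)L^B_{\mu,\Sigma}(W)\le L^B_{\hat\mu,\hat\Sigma}(W).$$

**Proof** Note that $n\alpha\le\operatorname{tr}\Sigma\le1$. The vector $\zeta=(1,\Sigma^{-1/2}(z-\mu))$ satisfies $\mathbb E\zeta\zeta^\top=I$ and $\|\zeta\|^2\le5/\alpha$. By the matrix Chernoff bound (Tropp, 2012), the average of $m_1$ independent copies of $\zeta\zeta^\top$ has an eigenvalue below $1-\epsilon$ with probability at most $(n+1)e^{-\epsilon^2\alpha m_1/10}=\delta$.

Outside this event, the empirical mean of $h^2$ is at least $(1-\epsilon)\mathbb Eh^2$ for every affine function $h$. In particular $\hat\Sigma\succ0$. Apply Lemma 1 to the true and the empirical distributions. ■

Since $n\le1/\alpha$, the dimension can be replaced by $1/\alpha$ inside the logarithm. No linear independence of the hyperplanes is required.

### 3.2. Encoding the Hyperplanes

We write $I(\cdot\,;\cdot)$ for mutual information. The first lemma makes a random vector conditionally subgaussian at a controlled cost in information. It is a form of the optimality condition of quadratic rate-distortion theory.

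**Lemma 3** *Let $Y$ be a random vector with finitely many values. There is a finite-valued random variable $U$, jointly distributed with $Y$, such that $\bar Y=\mathbb E[Y|U]$ satisfies*
$$I(Y;U)\le\tfrac12\mathbb E\|\bar Y-\mathbb EY\|^2,\qquad \mathbb E\big[e^{\langle z,Y-\bar Y\rangle}\,\big|\,U\big]\le e^{\|z\|^2/2}\quad\text{for all }z.$$

**Proof** For a law $\nu$ on the range of $Y$, let $\bar\nu$ be its mean and let $\psi(\nu)$ be its entropy plus $\|\bar\nu\|^2/2$. Every finite mixture $\nu=\sum_up_u\nu_u$ with positive weights satisfies
$$\sum_up_u\psi(\nu_u)-\psi(\nu)=\sum_up_u\Big(\tfrac12\|\bar\nu_u-\bar\nu\|^2-KL(\nu_u\|\nu)\Big).\tag{1}$$
Among the mixtures equal to the law of $Y$, choose one that maximizes $\sum_up_u\psi(\nu_u)$. It exists because the convex hull of the graph of $\psi$ is compact. Let $U$ be the index of the component. Comparison with the trivial mixture shows that (1) is nonnegative, which is the first claim.

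Let $\nu$ be a component and let $\nu'\ll\nu$. For small $\varepsilon>0$, write $\nu=\varepsilon\nu'+(1-\varepsilon)\nu''$. The law $\nu''$ has the same support as $\nu$ and differs from it by $O(\varepsilon)$, so its term in (1) is $O(\varepsilon^2)$. This further splitting cannot increase the objective. Hence $KL(\nu'\|\nu)\ge\frac12\|\bar\nu'-\bar\nu\|^2$. Taking $\nu'(y)\propto e^{\langle z,y\rangle}\nu(y)$ gives
$$\log\mathbb E_\nu e^{\langle z,Y-\bar\nu\rangle}=\langle z,\bar\nu'-\bar\nu\rangle-KL(\nu'\|\nu)\le\|z\|^2/2 .\qquad■$$

We apply this lemma at all scales $k=0,1,2,\dots$

**Lemma 4** *Fix $S$, let $N\ge2$, and let $w_1,\dots,w_N$ be functions of $\sigma$ with $\sum_j\|w_j\|^2\le1$. There are $N$ sequences $(U_{j,k})_{k\ge0}$ of finite-valued random variables, independent of each other given $\sigma$, with the following properties. Put*
$$\bar w_{j,k}=\mathbb E[w_j|U_{j,\le k}],\qquad A_i=\max_j\sum_{k\ge0}4^k\langle w_j-\bar w_{j,k},x_i\rangle^2,\qquad a=192\log N .$$
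*Then*
$$\sum_j\sum_{k\ge0}4^{-k}I(\sigma;U_{j,\le k})\le16,\tag{2}$$
$$\frac1m\sum_i\mathbb E\big[A_i\mathbb 1[A_i>a]\big]\le\frac{326}N.\tag{3}$$

**Proof** *Construction.* Choose orthonormal coordinates in which $\Gamma=\frac1m\sum_ix_ix_i^\top$ is diagonal. Its entries $\lambda_r$ sum to at most one. Let
$$Q_k=4^k(I+4^k\Gamma/N),\qquad\text{so that}\qquad 4Q_k\preceq Q_{k+1}\preceq16Q_k .$$
Each sequence is generated from its own $w_j$ with independent randomness. We omit the index $j$ when it is fixed. Given $U_{<k}$, obtain $U_k$ by applying Lemma 3 to the conditional law of $Q_k^{1/2}w$.

Write $e_k=w-\bar w_k$ and $\Delta_k=\bar w_k-\bar w_{k-1}$, with $\bar w_{-1}=\mathbb Ew$. Lemma 3 gives
$$I(w;U_k|U_{<k})\le\tfrac12\mathbb E\,\Delta_k^\top Q_k\Delta_k,\qquad \mathbb E\big[e^{\langle z,e_k\rangle}\,\big|\,U_{\le k}\big]\le e^{z^\top Q_k^{-1}z/2}.\tag{4}$$
By Jensen's inequality, the second bound also holds with $\Delta_{k+1}=\mathbb E[e_k|U_{\le k+1}]$ in place of $e_k$. Both vectors therefore have second-moment matrix at most $Q_k^{-1}$. In particular $e_k\to0$ almost surely, and $e_k=\sum_{l\ge k}\Delta_{l+1}$.

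*Information.* In the first bound of (4), the coordinates with $4^k\lambda_r\le N$ contribute at most $4^k\mathbb E\|\Delta_k\|^2$. Other coordinates occur only for $k\ge1$, and each contributes at most 8 because $Q_k\preceq16Q_{k-1}$. The increments $\Delta_k$ are orthogonal, so
$$\sum_k4^{-k}I(w;U_k|U_{<k})\le\mathbb E\|w\|^2+8\sum_r\sum_{k:\,4^{-k}<\lambda_r/N}4^{-k}\le\mathbb E\|w\|^2+\frac{11}N .$$
We have $I(\sigma;U_{\le k})=I(w;U_{\le k})$. By the chain rule, $\sum_k4^{-k}I(\sigma;U_{\le k})$ is $4/3$ times the left side. Summing over $j$ proves (2).

*Small eigenvalues.* Let $x_i^{(k)}$ be the projection of $x_i$ onto the coordinates with $4^k\lambda_r>1/N$. Define
$$Z_{ij}=\sum_k4^k\langle e_{j,k},x_i^{(k)}\rangle^2,\qquad \tilde Z_i=\sum_j\sum_k4^k\langle e_{j,k},x_i-x_i^{(k)}\rangle^2 .$$
With $Z_i=\max_jZ_{ij}$, we have $A_i\le2Z_i+2\tilde Z_i$. Each coordinate of $e_{j,k}$ has second moment at most that of the same coordinate of $w_j$. Since $\Gamma$ is diagonal,
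$$\frac1m\sum_i\mathbb E\tilde Z_i\le\sum_{j,r}\mathbb E(w_j)_r^2\sum_{k:\,4^k\lambda_r\le1/N}4^k\lambda_r\le\frac4{3N}.\tag{5}$$

*Remaining eigenvalues.* Fix $i$ and $j$. Put $\xi_k=2^k\langle e_k,x_i^{(k)}\rangle$ and
$$\rho_k=4^k\|Q_k^{-1/2}x_i^{(k)}\|^2=\sum_{r:\,4^k\lambda_r>1/N}\frac{(x_i)_r^2}{1+4^k\lambda_r/N}\le1 .$$
For each $r$, at most $\log_2N+1$ values of $k$ satisfy $1/N<4^k\lambda_r\le N$. The larger values of $k$ contribute at most $\frac43(x_i)_r^2$ in total. Hence $\sum_k\rho_k\le\log_2N+3$.

For a finitely supported real sequence $(\beta_k)$,
$$\sum_k\beta_k\xi_k=\sum_l\langle z_l,\Delta_{l+1}\rangle,\qquad z_l=\sum_{k\le l}\beta_k2^kx_i^{(k)}.$$
Since $Q_l\succeq4^{l-k}Q_k$, we have $\|Q_l^{-1/2}z_l\|\le\sum_{k\le l}2^{k-l}|\beta_k|\sqrt{\rho_k}$. Young's convolution inequality gives $\sum_l\|Q_l^{-1/2}z_l\|^2\le4\sum_k\beta_k^2\rho_k$. The conditional subgaussian bounds on the increments and Fatou's lemma now yield
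$$\mathbb Ee^{\sum_k\beta_k\xi_k}\le e^{2\sum_k\beta_k^2\rho_k}.$$
Average this over finitely many independent centered Gaussian $\beta_k$ of variance $1/8$, and let their number grow. We obtain
$$\mathbb Ee^{Z_{ij}/16}\le\prod_k(1-\rho_k/2)^{-1/2}\le e^{\sum_k\rho_k/2}\le5N .$$
Thus $\mathbb Ee^{Z_i/16}\le5N^2$, and $\mathbb E(Z_i-a/4)_+\le16\cdot5N^2e^{-a/64}=80/N$. Finally,
$$A_i\mathbb 1[A_i>a]\le2(A_i-a/2)_+\le4(Z_i-a/4)_++4\tilde Z_i .$$
Together with (5), this proves (3). ■

### 3.3. Predicting the Value of a Formula

Lemma 4 controls the error of each leaf, summed over the scales. Substituting the estimates into $\Phi$ does not preserve this control, because a different leaf may cause the error at each scale. We therefore construct a better predictor.

For a real sequence $y=(y_k)_{k\ge0}$, write $\|y\|_*^2=\sum_k4^ky_k^2$. Numbers are identified with constant sequences.

**Definition 5** *An input consists of a hidden vector $v\in\mathbb R^N$ and an array of estimates $(v_{j,k})_{j\le N,\,k\ge0}$. Its error is $A=\max_j\|v_{j,\cdot}-v_j\|_*^2$.*

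*A predictor with look-ahead $(s_1,\dots,s_N)\in\mathbb Z_{\ge0}^N$ maps each array to a sequence $g$ in which $g_k$ depends only on the entries $v_{j,l}$ with $l\le k+s_j$. A randomized predictor is drawn from a finite set of predictors, independently of the input. It is admissible if $\mathbb E4^{s_j}\le2$ for every $j$.*

A single max gate shows the idea. If few children are close to the maximum, we treat them as experts and pay the logarithm of their number. If many are close, a sparse random sample contains one of them, and we can afford to read that sample ahead.

**Lemma 5** *For every formula $\Phi$ and every $a>0$, there is an admissible randomized predictor such that $\mathbb E\|g-\Phi(v)\|_*^2\le c\Lambda a$ on all inputs with $A\le a$.*

**Proof** By homogeneity, take $a=1$. Keep $d,\Lambda,N$ fixed at their values for $\Phi$. Let $\mathcal T$ consist of the formulas obtained from $\Phi$ by choosing a node as the root and deleting subtrees below it, leaving every remaining gate at least one child.

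Call $M$ *achievable* if every $\Psi\in\mathcal T$ has an admissible predictor with $\mathbb E\|g-\Psi(v)\|_*^2\le M$ whenever $A\le1$. Direct substitution needs no look-ahead and shows that $N$ is achievable, since
$$\sum_k4^k\big(\Psi(v_{\cdot,k})-\Psi(v)\big)^2\le\sum_j\|v_{j,\cdot}-v_j\|_*^2\le NA.\tag{6}$$
We prove that if $M$ is achievable, then so is $M/2+c\Lambda$. Applying this $\lceil\log_2N\rceil$ times proves the lemma.

Let $b$ be the least integer with $4^b\ge64d$, and let $q=1/(2d4^b)$. Then $1/q\le512d^2$. Fix $\Psi\in\mathcal T$ and an input with $A\le1$.

*Step 1: lists.* Let $f_u$ and $p_{u,k}$ be the values of a node $u$ at $v$ and at $v_{\cdot,k}$. At the root we write $f$ and $p_k$. Since $A\le1$, we have $|p_{u,k}-f_u|\le2^{-k}$. For a gate $u$, define
$$J_{u,k}=\{u'\text{ a child of }u:\ |p_{u',l}-p_{u,l}|\le2^{1-l}\text{ for all }l\le k\}.$$
These lists decrease with $k$ and contain every child with $f_{u'}=f_u$. Each $u'\in J_{u,k}$ satisfies $|f_{u'}-f_u|\le4\cdot2^{-k}$.

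For the analysis, fix for every gate $u$ a child $u^*$ with $f_{u^*}=f_u$, depending only on $v$. Following these children from the root leads to a leaf $j^*$. Every node on this path has value $f$.

*Step 2: sampling.* Mark each non-root node independently with probability $q$. Let $\tau_u\in\{0,1,\dots,\infty\}$ be the first $k$ for which $J_{u,k}$ contains no marked node.

If $u$ has a marked child, let $\Psi_u\in\mathcal T$ be the subformula rooted at $u$ with the unmarked children of $u$, and their subtrees, deleted. Let $f'_u$ be its value at $v$. Run the predictor that achieves $M$ for $\Psi_u$, using fresh randomness. Denote its output by $g^u$ and its look-ahead by $s^u$.

If $k<\tau_u$, some marked child $u'$ belongs to $J_{u,k}$. The value $f'_u$ lies between $f_{u'}$ and $f_u$, so $|f'_u-f_u|\le4\cdot2^{-k}$. If $\tau_u=\infty$, this forces $f'_u=f_u$. If $0<\tau_u<\infty$, use it at $k=\tau_u-1$. In both cases $\sum_{k<\tau_u}4^k(f'_u-f_u)^2\le64/3$. Consequently
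$$\mathbb E\sum_{k<\tau_u}4^k(g^u_{k+b}-f_u)^2\le43+2\cdot4^{-b}M.\tag{7}$$

At time $k$, the new predictor will use the estimates up to time $k$ and the outputs $g^u$ up to time $k+b$. So let $s_j$ be the largest of $0$ and the numbers $b+s^u_j$, over the gates $u$ for which $j$ is a leaf of $\Psi_u$. There are at most $d$ gates above $j$, and each has this property with probability $q$. Hence
$$\mathbb E4^{s_j}\le1+dq\cdot4^b\cdot2=2,$$
and the predictor is admissible.

*Step 3: experts.* We regard the leaves as experts. At time $k$, leaf $j$ takes the value $g^u_{k+b}$, where $u$ is the first gate on the path from the root to $j$ with $\tau_u>k$. If there is no such gate, it takes $v_{j,k}$. Its forecast $y_{j,k}$ is the projection of this value onto $[p_k-2^{-k},p_k+2^{-k}]$.

This interval contains $f$. The projection therefore does not increase the error, and the loss $\ell_{j,k}=4^k(y_{j,k}-f)^2$ lies in $[0,4]$. Summing (7) along the path to $j^*$ gives
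$$\mathbb E\sum_k\ell_{j^*,k}\le1+43d+2d4^{-b}M\le44d+M/32.\tag{8}$$

Put $J_u=J_{u,\tau_u}$ if $\tau_u<\infty$, and $J_u=\{u^*\}$ otherwise. Consider the walk from the root that moves from each gate $u$ to a uniform element of $J_u$. Let $\pi$ be the law of its final leaf, given the marks.

Fix $r\ge2$. If any of the nested lists $J_{u,k}$ has at least $r$ elements, the smallest such list does not depend on the marks. The event $|J_u|\ge r$ requires that this list exist and be entirely unmarked, so it has probability at most $(1-q)^r$. Thus $\mathbb E|J_u|\le1/q$. By Jensen's inequality,
$$\mathbb E\log\frac1{\pi(j^*)}=\sum_{u\text{ above }j^*}\mathbb E\log|J_u|\le\sum_{u\text{ above }j^*}\log\min\{\deg(u),512d^2\}\le7\Lambda.\tag{9}$$

*Step 4: aggregation.* The output is
$$g_k=\sum_j\pi_k(j)y_{j,k},\qquad \pi_k(j)\propto\pi(j)\exp\Big(-\frac14\sum_{l<k}4^l(y_{j,l}-p_k)^2\Big).$$
Although $\pi$ depends on the whole input, $g_k$ can be computed at time $k$. Indeed, stop the walk at the first node that is a leaf or a gate with $\tau_u>k$. The law of this node is determined by the marks and the lists up to time $k$. All leaves below it have the same forecasts at all times $l\le k$, so only their total mass enters $g_k$. On other arrays a list may become empty, and from then on we output $p_k$.

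Let $\pi^*_k$ be defined like $\pi_k$, with $f$ in place of $p_k$. Apart from a term independent of $j$, the two exponents differ by at most
$$\frac12\sum_{l<k}4^l|y_{j,l}-f|\,|f-p_k|\le\sum_{l<k}2^{l-k}\le1 .$$
Hence $\pi_k\le e^2\pi_k^*\le8\pi_k^*$.

We finish with the exponential-weights argument (Freund and Schapire, 1997). Put $P_k=\sum_j\pi(j)\exp(-\frac14\sum_{l<k}\ell_{j,l})$. Since $e^{-t}\le1-t/2$ on $[0,1]$,
$$P_{k+1}\le P_k\exp\Big(-\frac18\sum_j\pi^*_k(j)\ell_{j,k}\Big).$$
Also $P_0=1$, and $P_k$ is at least its $j^*$ term. Convexity of the square then gives
$$\|g-f\|_*^2\le8\sum_k\sum_j\pi^*_k(j)\ell_{j,k}\le16\sum_k\ell_{j^*,k}+64\log\frac1{\pi(j^*)} .$$
By (8) and (9), the expectation is at most $M/2+704d+448\Lambda\le M/2+c\Lambda$. ■

We also need a guarantee on the rare inputs with $A>a$.

**Lemma 6** *For every formula $\Phi$ and every $a>0$, there is an admissible randomized predictor such that on all inputs*
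$$\mathbb E\|g-\Phi(v)\|_*^2\le c\Lambda a+9NA\,\mathbb 1[A>a].$$

**Proof** Let $g'$ be the output from Lemma 5, and put $p_k=\Phi(v_{\cdot,k})$ and $f=\Phi(v)$. Output $g_k=g'_k$ while $\sum_{l\le k}4^l(g'_l-p_l)^2\le4Na$, and $g_k=p_k$ from the first violation on. The look-ahead is unchanged. By (6), $\|p-f\|_*\le\sqrt{NA}$.

If $A>a$, then $\|g-f\|_*\le\|g-p\|_*+\|p-f\|_*\le3\sqrt{NA}$.

If $A\le a$ and there is no violation, then $g=g'$. If $A\le a$ and there is a violation, the triangle inequality gives $\|g'-f\|_*\ge\sqrt{Na}$. In that case
$$\|g-f\|_*^2\le\|g'-f\|_*^2+\|p-f\|_*^2\le2\|g'-f\|_*^2 .$$
Taking expectations proves the lemma. ■

### 3.4. Uniform Generalization Bound for the Hinge Risk

We now combine the codes with the predictor.

**Theorem 7 (Main theorem)** *Let $\Phi$ be a formula of depth $d$ with $N\ge2$ leaves. Let $\|x_i\|\le1$, and let $\phi_{ij}:\mathbb R\to\mathbb R$ be 1-Lipschitz, for $i\le m$ and $j\le N$. For every $B>0$,*
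$$\frac1m\,\mathbb E\sup_{\sum_j\|w_j\|^2\le B^2}\ \sum_{i=1}^m\sigma_i\,\Phi\Big(\big(\phi_{ij}(\langle w_j,x_i\rangle)\big)_{j\le N}\Big)\le cB\sqrt{\frac{\Lambda\log N}m},$$
*where $\Lambda\le d(1+\log d)$. In particular, the class $\mathcal F_{C,K}$ of latent hinge losses with all $\|w^t_j\|\le1$ satisfies*
$$R(\mathcal F_{C,K}\circ S)\le c\sqrt{\frac{CK\log(CK)}m}.$$

**Proof** Replacing $\phi_{ij}(t)$ by $\phi_{ij}(Bt)/B$ reduces the claim to $B=1$. For every $\sigma$, choose a maximizer $(w_1,\dots,w_N)$. Let $F\in\mathbb R^m$ be the resulting vector of values of the formula. We must bound $\mathbb E\langle\sigma,F\rangle$.

Take the codes and the value of $a$ from Lemma 4. Draw one predictor $\omega$ from Lemma 6, independently of $\sigma$ and the codes. Use this same predictor for every sample $i$, on the input
$$v_j=\phi_{ij}(\langle w_j,x_i\rangle),\qquad v_{j,k}=\phi_{ij}(\langle\bar w_{j,k},x_i\rangle).$$
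The error of this input is at most $A_i$.

Fix $\omega$, with look-ahead $(s_j)$. Define $V_k=(U_{j,\le k+s_j})_{j\le N}$ and $F_k=\mathbb E[F|V_k]$, and set
$$\mathcal I(\omega)=\sum_{k\ge0}4^{-k}I(\sigma;V_k),\qquad \mathcal E(\omega)=\sum_{k\ge0}4^k\,\mathbb E\|F-F_k\|^2 .$$
Conditional independence given $\sigma$ implies $I(\sigma;V_k)\le\sum_jI(\sigma;U_{j,\le k+s_j})$. Admissibility and (2) therefore give
$$\mathbb E_\omega\mathcal I\le\sum_j\mathbb E_\omega4^{s_j}\sum_{l\ge0}4^{-l}I(\sigma;U_{j,\le l})\le32.\tag{10}$$
The predictions at time $k$ are functions of $V_k$, and conditional expectation minimizes the mean squared error. Lemma 6 and (3) give
$$\mathbb E_\omega\mathcal E\le c\Lambda am+9N\sum_i\mathbb E\big[A_i\mathbb 1[A_i>a]\big]\le cm\Lambda\log N.\tag{11}$$
In particular, $F_k\to F$ in $L^2$ for every $\omega$ of positive probability.

Put $F_{-1}=\mathbb EF$. Each coordinate of $F$ is within 1 of its value at $w_1=\dots=w_N=0$, so $\mathbb E\|F-F_{-1}\|^2\le m$. By Pinsker's inequality and the independence of the signs,
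$$\mathbb E\big\|\mathbb E[\sigma|V_k]\big\|^2\le2\sum_iI(\sigma_i;V_k)\le2I(\sigma;V_k).$$
Since $\mathbb E\|F_k-F_{k-1}\|^2\le\mathbb E\|F-F_{k-1}\|^2$, the Cauchy–Schwarz inequality yields
$$\begin{aligned}\mathbb E\langle\sigma,F\rangle&=\sum_{k\ge0}\mathbb E\big\langle\mathbb E[\sigma|V_k],F_k-F_{k-1}\big\rangle\\&\le\sum_{k\ge0}\sqrt{2I(\sigma;V_k)\,\mathbb E\|F-F_{k-1}\|^2}\ \le\ \sqrt{2\mathcal I(\omega)}\sqrt{m+4\mathcal E(\omega)} .\end{aligned}$$
Average over $\omega$, apply Cauchy–Schwarz again, and use (10) and (11). This proves the first claim. For the second, take $d=2$, $B=\sqrt N$ and $\phi_{ij}(t)=\max\{0,1-t\}$. ■

The bound for the mixed risk follows.

**Theorem 8** *With probability at least $1-\delta$, simultaneously for all $W$ with $\|w^t_j\|\le1$,*
$$L^H_D(W)\le L^H_S(W)+\epsilon_H,\qquad \epsilon_H=c\sqrt{\frac{CK\log(CK)}m}+\sqrt{\frac{2\log(1/\delta)}m}.$$
*Under the conditions of Theorem 2, with probability at least $1-2\delta$, all such $W$ satisfy*
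$$L^H_D(W)+L^B_{\mu,\Sigma}(W)\le L^H_S(W)+\frac{L^B_{\hat\mu,\hat\Sigma}(W)}{1-\epsilon}+\epsilon_H .$$

**Proof** By symmetrization, the mean of $\sup_W(L^H_D-L^H_S)$ is at most $2\mathbb ER(\mathcal F_{C,K}\circ S)$. The loss lies in $[0,2]$, so changing one sample changes this supremum by at most $2/m$. McDiarmid's inequality and Theorem 7 give the first claim. A union bound with Theorem 2 gives the second. ■

The average hinge loss under any assignment of samples to components is at least $L^H_S(W)$. It may therefore be substituted on the right side, even when the assignment was chosen from the data.

## 4. Lower Bounds

We use one elementary estimate. Let $Y$ be a sum of independent centered variables bounded by 1 in absolute value, with variance $V\ge1/2$. Then $\mathbb EY^4\le3V^2+V\le5V^2$, and Hölder's inequality gives
$$2\,\mathbb EY_+=\mathbb E|Y|\ge\sqrt{V/5}.\tag{12}$$
In this section $\mathbf e_r$ denotes a standard basis vector.

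### 4.1. Unions of Intersections

A logarithmic factor is known to be necessary in the VC dimension of $K$-fold unions (Eisenstat and Angluin, 2007; Csikós et al., 2019). Here we also need control of the norms.

**Theorem 9** *Let $N=CK\ge2$ and $m\ge N\log_2^2N$. In a sufficiently large dimension, there is a sample with*
$$R(\mathcal F_{C,K}\circ S)\ge c\sqrt{N\log N/m}.$$
*There is also a distribution $D_{pos}$ for which $\mathbb E\sup_W(L^H_D(W)-L^H_S(W))$, over $\|w^t_j\|\le1$, satisfies the same lower bound.*

**Proof** On the unit balls, $\ell(-W,x)=1+\min_t\max_j\langle w^t_j,x\rangle$. We construct $M$ points and numbers $\theta$ and $\gamma>0$ such that this min-max realizes every vector in $\{\theta,\theta+\gamma\}^M$, with
$$2\le M\le N\log_2^2N,\qquad M\gamma^2\ge cN\log N .\tag{13}$$
Let $H=\max\{C,K\}$ and $T=\min\{C,K\}$. If $H<4$, take two orthonormal points, make all hyperplanes equal, and use $\theta=0$ and $\gamma=1/\sqrt2$.

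Otherwise let $b=\lfloor\log_2H\rfloor-1$. Consider the points $(\mathbf e_r,\mathbf e_t)/\sqrt2$ for $r\le b2^b$ and $t\le b$, with arbitrary labels $y_{r,t}\in\{0,1\}$. Split the indices $r$ into blocks of size at most $b$ on which the pattern $y_{r,\cdot}$ is constant. At most $2^b+2^b\le H$ blocks are needed.

To a block $J$ with pattern $z$, assign the hyperplane $(\mathbb 1_J,z)/\sqrt{2b}$, and set unused hyperplanes to zero. All norms are at most one. The maximum of these $H$ hyperplanes at the point $(r,t)$ is $(1+y_{r,t})/(2\sqrt b)$. By negation, a minimum of $H$ hyperplanes also realizes all labelings with gap $1/(2\sqrt b)$.

Now make $T$ copies $(\mathbf e_s,x)/\sqrt2$, $s\le T$, of each point $x$.

- If $K=H$, give component $s$ the hyperplanes $(-\mathbf e_s,w/2)/\sqrt2$, where $w$ runs over the maximum construction for the labels of copy $s$. On that copy, the min-max is $-\frac12+\frac14\max_w\langle w,x\rangle$.
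- Otherwise $C=H$. Let the $s$th hyperplanes of the $C$ components be $(\mathbf e_s,w/2)/\sqrt2$, where $w$ runs over the minimum construction for copy $s$. On that copy, the min-max is $\frac12+\frac14\min_w\langle w,x\rangle$.

Thus $M=Tb^22^b$ and $\gamma=1/(8\sqrt b)$. Since $2^b>H/4$ and $N\le H^2$, (13) holds.

Repeat each point $\lfloor m/M\rfloor$ times, and pad the sample with zero vectors, on which the loss is constant. Choose the higher value at a point exactly when its signs have positive sum. By (12), the complexity is at least $c\gamma\sqrt{M/m}$.

For the second claim, let $D_{pos}$ be uniform on the $M$ points, and let $m_p$ count the occurrences of point $p$. The supremum is at least $\gamma\sum_p(1/M-m_p/m)_+$. Each $m_p$ has variance at least $m/(2M)\ge1/2$, so (12) again gives $c\gamma\sqrt{M/m}$. ■

### 4.2. Dependence on the Depth

The next construction uses the same directions at many scales. It shows that Theorem 7, with $B=\sqrt N$, is attained up to a constant at arbitrarily large depth.

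**Theorem 10** *For every odd $d\ge3$, there are formulas of depth $d$ with $\Lambda=O(d)$ and arbitrarily large $N$ with the following property. For every $m\ge N^3$, some sample in the unit ball of a Euclidean space satisfies*
$$\frac1m\,\mathbb E\sup_{\|w_j\|\le1}\sum_i\sigma_i\Phi\big(\langle w_1,x_i\rangle,\dots,\langle w_N,x_i\rangle\big)\ge c\sqrt{\frac{dN\log N}m}.$$

**Proof** *The formula.* Write $d=2L+1$. Choose an even $b\ge4$ with $b\ge L\log(2b)$, and put $H=b^L2^b$. For a binary word $u$ of length $L$, let $\Phi_u$ be a leaf. For a word $u$ of length $l-1$, where $1\le l\le L$, let
$$\Phi_u=\max\{\Phi_{u0},\min\{G_u,\Phi_{u1}\}\},$$
where $G_u$ is a maximum of $2^{L-l+1}H$ new leaves. Let $\Phi$ be the formula of the empty word. It has depth $d$ and $N=2^L(LH+1)$ leaves, so $\log N\le3b$. Each path has at most one non-binary gate, so $\Lambda=O(d)$.

*The points.* Let $P=2^{L-1}b^LH$, and take the points $(\mathbf e_r,\mathbf e_t)/\sqrt2$ for $r\le P$ and $t\in\{1,\dots,b\}^L$. There are at most $N^3$ of them. A cell of level $l$ consists of the points with a given $(r,t_1,\dots,t_l)$.

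Give a bit to every cell of level at least one, so that exactly half of the $b$ subcells of each cell receive 1. Each cell and each point then has a word, formed by the bits of the cells containing it. Put
$$\gamma_l=\tfrac14b^{-(L+l-1)/2},\qquad\theta_u=\sum_{l\le|u|}\gamma_lu_l .$$
Then $\gamma_{l+1}\le\gamma_l/2$ and $0\le\theta_u\le2\gamma_1$. We claim that some hyperplanes of norm at most one make $\Phi$ equal to $\theta_u$ at every point with word $u$.

*The hyperplanes.* The hyperplane $\sqrt2(\kappa,\beta)$ has value $\kappa_r+\beta_t$ at $(r,t)$. Its norm is at most one if $|\beta_t|\le2\gamma_1$ for all $t$ and $\kappa=2\gamma_l\mathbb 1_J$ with $|J|\le b^{L+l-1}$. All our hyperplanes have this form.

For $|u|=L$, give the leaf $\Phi_u$ the constant value $\theta_u$. For $|u|=l-1$, exactly $P(b/2)^{l-1}$ cells of level $l-1$ have word $u$. The type of such a cell is its prefix $\bar t=(t_1,\dots,t_{l-1})$ together with the bits $z\in\{0,1\}^b$ of its subcells. There are at most $H$ types.

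Split these cells into blocks of one type and of size at most $b^{L+l-1}$. This needs at most $2^{L-l}H+H\le2^{L-l+1}H$ blocks. For a block of type $(\bar t,z)$ whose indices $r$ form the set $J$, give one leaf of $G_u$ the values
$$\theta_u+2\gamma_l\big(\mathbb 1[r\in J]+\mathbb 1[(t_1,\dots,t_{l-1})=\bar t,\ z_{t_l}=1]-1\big).$$
Set unused leaves to zero. Then $G_u=\theta_u+2\gamma_l$ at the points whose word begins with $u1$, and $G_u\le\theta_u$ elsewhere.

Induction from the leaves gives, at every point,
$$\theta_u\le\Phi_{u0}\le\theta_u+\gamma_l\le\Phi_{u1}\le\theta_u+2\gamma_l .$$
Hence $\Phi_u=\Phi_{u1}$ at the points whose word begins with $u1$, and $\Phi_u=\Phi_{u0}$ elsewhere. This proves the claim.

*The signs.* Repeat all points equally often to fill at least $m/2$ positions, and pad with zero vectors. Pair the subcells of every cell in advance. In each pair, give the bit 1 to the subcell with the larger sum of signs, breaking ties arbitrarily.

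There are $Pb^l/2$ pairs at level $l$. By (12), applied to the difference of the two sums, the larger sum has mean at least $c\sqrt{m/(Pb^l)}$. The expected supremum is therefore at least
$$c\sum_{l=1}^L\gamma_l\sqrt{mPb^l}\ \ge\ cL\sqrt{m2^LHb}\ \ge\ c\sqrt{mdN\log N}.\qquad■$$

## 5. Conclusions and Future Work

The hinge risk of a union of $C$ intersections of $K$ half-spaces converges uniformly at the rate $\sqrt{CK\log(CK)/m}$, even when the assignment is learned. This rate is optimal for $m\ge CK\log_2^2(CK)$. The same upper bound holds at every fixed depth, while growing depth can increase the complexity.

Two questions are not settled here. When every layer has large fan-in, our bounds on the dependence on depth differ by a factor $\sqrt{\log d}$. Also, Theorem 7 counts a hyperplane once for every leaf at which it appears. It would be useful to know which circuits with shared hyperplanes admit a bound that counts each one only once.

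## References

G. Appert and O. Catoni. New bounds for $k$-means and information $k$-means. arXiv:2101.05728, 2021.

A. R. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. *Journal of Machine Learning Research*, 25, 2024. arXiv:2110.04763.

T. Austin. Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS*, 128, 2018.

M. Csikós, N. H. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, 20, 2019.

D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. *Information Processing Letters*, 101, 2007.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68, 2022.

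R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

C. Fefferman, S. Mitter, and H. Narayanan. Testing the manifold hypothesis. *Journal of the American Mathematical Society*, 29, 2016.

D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

A. Kontorovich. Rademacher complexity of $k$-fold maxima of hyperplanes. Note, 2018.

A. W. Marshall and I. Olkin. Multivariate Chebyshev inequalities. *Annals of Mathematical Statistics*, 31, 1960.

D. Raviv, T. Hazan, and M. Osadchy. Hinge-minimax learner for the ensemble of hyperplanes. *Journal of Machine Learning Research*, 19, 2018.

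J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

N. Zhivotovskiy. Bound for $k$-fold maxima of linear classes, 2022. As stated in Theorem 6 of arXiv:2110.04763.
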